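# A Tight Mistake Bound for Analytic-Center Learning via Layered Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane learners predict with a center of the version space, and implementations usually choose the analytic center. The standard guarantee for this choice, due to Goffin, Luo and Ye (1996), is quadratic in the inverse margin, while the center of gravity needs only its logarithm. We show that the quadratic dependence is real. For weights in $[0,1]^d$, $\ell_1$-normalized features and margin $\gamma$, the worst-case number of mistakes is $d/\gamma^2$ up to factors polylogarithmic in $1/\gamma$, for every $d\ge\mathrm{polylog}(1/\gamma)$. The analytic center therefore does no better than the Perceptron's bound. The lower bound also holds for the number of labels requested by minimal-margin active learning. Our hard examples are built from the lifting that turns the training of deep ReLU networks into linear programming.

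## 1 Introduction

Most online and active learners use gradient-type updates, of which the Perceptron is the prototype. These updates are cheap, but their mistake bound grows like $1/\gamma^2$ as the margin $\gamma$ shrinks (Novikoff, 1962).

Cutting-plane methods offer a different trade. They keep all parameters consistent with past mistakes and predict with a center of that set. For the center of gravity, the number of mistakes is logarithmic in $1/\gamma$ (Grünbaum, 1960; Maass and Turán, 1994). That center is hard to compute, so practitioners often substitute the analytic center, which performs well in experiments. Zhang, Zhang and Pilanci (2025) make this substitution in their cutting-plane method for training deep ReLU networks.

The guarantee for the substitute is much weaker. For three decades it has remained quadratic in $1/\gamma$, and we know of no published example that comes close to it in low dimension. Is that the true rate, or a loss in the analysis?

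We show that it is the true rate, and we determine the mistake bound up to polylogarithmic factors. The construction uses the idea of Zhang et al. on the adversary's side. Their lifting multiplies weights across layers so that examples become linear cuts. In those coordinates, mistakes made on one layer force further mistakes on the next.

## 2 Notation

Logarithms are natural unless marked, and $(s)_+=\max(s,0)$. The *box* is $[0,1]^d$. We identify an example $(\xi,y)$, with $\xi\ne0$ and $y=\pm1$, with the linear function $\ell(\theta)=y\langle\xi,\theta\rangle$, and write $\|\ell\|_1=\|\xi\|_1$. A set of examples has *margin* $\gamma$ if some $\theta^*$ in the box satisfies $\ell(\theta^*)\ge\gamma\|\ell\|_1$ for all of them.

## 3 Preliminaries

**Cutting-Plane Learning.** After cuts $\ell_1,\dots,\ell_t$, the version space $V_t$ is the part of the box where all of them are nonnegative. It is described by $2d+t$ *constraints*, namely the cuts and the functions $\theta_i$ and $1-\theta_i$. Its barrier is

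$$\Psi_t(\theta)=\sum_{i=1}^d\log\big(\theta_i(1-\theta_i)\big)+\sum_{s=1}^t\log\ell_s(\theta).$$

The *analytic center* $\theta_t$ maximizes $\Psi_t$ over the interior of $V_t$. We write $\Phi_t=\Psi_t(\theta_t)$ and call $\Phi_t-\Phi_{t-1}$ the *gain* of cut $t$.

> **Algorithm 1: Analytic-center learner**
> 1. Set $t=0$.
> 2. Predict with $\theta_t$ until an example with $\ell(\theta_t)\le0$ arrives.
> 3. Count a mistake, set $\ell_{t+1}=\ell$, increase $t$, and return to step 2.

A cut is *central* if $\ell_{t+1}(\theta_t)=0$. Let $M(d,\gamma)$ be the largest number of mistakes on a sequence with margin $\gamma$.

Two benchmarks are immediate. The Perceptron makes at most $d/\gamma^2$ mistakes, because $\|\theta^*\|_2^2\le d$ and $\|\xi\|_2\le\|\xi\|_1$. The center of gravity makes $O(d\log(1/\gamma))$ mistakes, because $V_t$ always contains a cube of side $\gamma$ and each mistake removes a constant fraction of its volume.

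**The Known Upper Bound (Goffin, Luo and Ye, 1996).** Suppose a convex target in the box contains a Euclidean ball of radius $r$. Querying a separation oracle at successive analytic centers, and keeping every cut, reaches the target within $O(d^2/r^2)$ calls up to logarithmic factors. In our normalization the same argument gives $M(d,\gamma)=O(d\gamma^{-2}\log(1/\gamma))$.

**A Matching Lower Bound (This Work).** We prove $M(d,\gamma)\ge d\gamma^{-2}/\mathrm{polylog}(1/\gamma)$ for every $d\ge\mathrm{polylog}(1/\gamma)$. The adversary uses only central cuts.

**Outline.** Section 4 explains the idea, and Section 5 gives the construction. Section 6 states the bounds and their consequences. Section 7 discusses limitations. Prior work and all proofs are in the appendices.

## 4 Key Observation: Cuts on One Layer Become a Wall for the Next

This section is motivation, and no proof depends on it.

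Zhang et al. linearize a ReLU network by fixing its activation patterns, multiplying weights along paths, and writing signed variables as differences of constrained ones. Consider a chain of $K$ units with positive scalar weights $w_1,\dots,w_K$, where each unit also receives its own input. When all units are active, the output is linear in the products

$$x_k=w_kw_{k+1}\cdots w_K.$$

A threshold $w_k\le c$ on one layer is the linear cut $c\,x_{k+1}-x_k\ge0$. Its contribution to the barrier is

$$\log(c\,x_{k+1}-x_k)=\log(c-w_k)+\sum_{i>k}\log w_i .$$

Every cut on layer $k$ thus adds a copy of $\log w_i$ for each higher layer $i$. After $n$ cuts, the next weight is held away from zero by a wall of multiplicity $n$. Pushing it down takes many new cuts, and those reinforce the wall for the layer after it.

This growth continues as long as typical gains exceed $\log\gamma$ by a large enough constant. Threshold cuts alone guarantee a gain of about $\log(1/n)$, which suffices until $n\approx1/\gamma$. Reaching $n\approx1/\gamma^2$ requires a gain of about $\log(n^{-1/2})$.

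We obtain that gain by adding small signed terms $u^+-u^-$ to the cuts. A cut pins the variables it uses, so in low dimension they must be released and reused. We arrange them in levels, like the digits of a counter. From one level to the next, the duration of a use grows by a factor $B$ while its amplitude grows by only $\sqrt B$. This is the source of the square root.

## 5 Generating Hard Examples via Layered Cuts

Let $L$ be a sufficiently large integer, and set

$$\varepsilon=2^{-L},\quad N=\varepsilon^{-2}L^{-200},\quad K=3L^3,\quad b=L^{22},\quad B=b^2,\quad D=B^3 .$$

The coordinates are a bias weight $v$, layer variables $x_1,\dots,x_{K+1}$, and pairs $u^\pm_{k,j,p}$ for $1\le k\le K$, $0\le j<L$ and $0\le p<D$. Their number is $d_0\le L^{137}$.

The adversary works in phases. In phase $k$ we write $x=x_k$ and $z=x_{k+1}$, and we omit $k$ from the pairs. We let $n$ be the number of constraints at the start of the phase. Every cut of the phase has the form

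$$\ell=c\,z+\varepsilon v-x-S+Q. \tag{1}$$

The linear form $S$ is fixed during the phase, and the linear form $Q$ follows a schedule. The number $c$ is chosen to make the cut central.

> **Algorithm 2: Layered adversary**
>
> For $k=1,\dots,K$, stop if $n\ge N$. Otherwise run phase $k$:
> 1. While the current center has $x>1/8$, add the cut (1) with the next $Q$ in the schedule.
> 2. Add one *final* cut (1) with $Q=0$.

If $n<\varepsilon^{-1/2}$, the phase is *plain*: $S=0$, and every $Q$ is $0$. Otherwise the phase is *full*, and it has two ingredients.

- *Restoring term.* Let $m$ be the largest integer with $B^{m+3}\le n$, so that $1\le m\le L$. For $j\ge0$ put
$$n_0=\lceil n/L^5\rceil,\qquad A_j=\frac{b^{m+j}}{n},\qquad \varphi_j=\frac{200LB^j}{n_0},$$
and let
$$S=\sum_{j<m}\varphi_j\sum_{p<D}(u^+_{j,p}+u^-_{j,p}).$$

- *Schedule.* The phase opens with $n_0$ *initial* cuts having $Q=0$. It continues with an endless sequence of blocks of level $m$. A block of level $0$ is one cut. A block of level $j\ge1$ consists of $B$ blocks of level $j-1$, followed by $B^j/L^2$ *closing* cuts.

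  The blocks of each level are numbered $0,1,2,\dots$ through the phase. Block number $i$ of level $j<m$ carries the form
$$(-1)^{\lfloor i/D\rfloor}A_j\,(u^+_{j,p}-u^-_{j,p}),\qquad p=i\bmod D.$$
  Blocks of level $m$ carry the form $0$. The $Q$ of a cut is the sum of the forms of all blocks containing it.

A block of level $j$ has $(1+j/L^2)B^j\le2B^j$ cuts. Let $\theta^*$ have $v=1$ and all other coordinates zero. Every cut satisfies $\ell(\theta^*)=\varepsilon$, so the version space always has nonempty interior.

A *center of the phase* is a center at which a cut of the phase is made. We let $F$ be the sum of $1/\ell$ over the cuts made so far in the phase.

**Proposition 5.1 (Phases).** *In every phase the following hold.*

1. *At every center of the phase, $z\ge1/2$ and $x\ge1/24$. Every cut has $1/30\le c\le3$ and $\|\ell\|_1\le5$, and satisfies $\ell\le4$ on the box. The final cut has $c\le1/2$.*
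2. *At every center of the phase, $F\le24n$. The phase has at most $96n+1$ cuts.*
3. *Every cut has gain at least $-\log(10^4n)\ge-2L$.*

*Proof.* See Appendix C.1.

The schedule is designed to improve the last bound for almost all cuts.

**Proposition 5.2 (Large Gains).** *In a full phase, every cut that forms a block of level $0$ has gain at least $\log(L\varepsilon)$.*

*Proof.* See Appendix C.2.

**Proposition 5.3 (Growth).** *Algorithm 2 makes at least $N/2$ cuts.*

*Proof.* See Appendix C.3.

## 6 Mistake Bounds and Consequences for Active Learning

### 6.1 Matching Bounds

The upper bound is the argument of Goffin, Luo and Ye carried out in the sup norm. We include it for completeness.

**Theorem 6.1 (Upper Bound).** *For all $d$ and all $\gamma\le1/2$, $M(d,\gamma)=O\big(d\gamma^{-2}\log(1/\gamma)\big)$.*

*Proof.* See Appendix D.1.

Our main result shows that this bound is attained.

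**Theorem 6.2 (Lower Bound).** *There is $\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and $d\ge\log_2^{137}(1/\gamma)$. Some sequence of at least*

$$\frac{d}{\gamma^2\log_2^{338}(1/\gamma)}$$

*examples has margin $2\gamma$ and gives Algorithm 1 a central cut at every step. Hence, in this range, $M(d,\gamma)$ equals $d/\gamma^2$ up to factors polylogarithmic in $1/\gamma$.*

*Proof.* See Appendix D.2.

### 6.2 Consequences

In pool-based active learning, the *minimal-margin rule* requests the label of the unlabeled point that minimizes $|\langle\xi,\theta_t\rangle|$. The next result shows that the lower bound survives when the learner chooses the examples, and that it does not rely on counting ties as mistakes.

**Corollary 6.3 (Active Learning).** *For $d$ and $\gamma$ as in Theorem 6.2, there is a pool of at least $d\gamma^{-2}/\log_2^{338}(1/\gamma)$ examples, with margin $\gamma$, on which the analytic-center learner with the minimal-margin rule strictly misclassifies every point it queries. No ties occur, and the learner does not classify the pool correctly until it has requested every label.*

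*Proof.* See Appendix D.3.

**Corollary 6.4 (Convex Feasibility).** *Let $r$ be sufficiently small and $d\ge\log_2^{137}(1/r)$. In the model of Goffin, Luo and Ye, some target containing a Euclidean ball of radius $r$ requires $\Omega\big(d\,r^{-2}/\log^{338}(1/r)\big)$ oracle calls. In particular, no bound of the form $\mathrm{poly}(d)\,r^{-2+\kappa}$ with $\kappa>0$ holds.*

*Proof.* See Appendix D.3.

## 7 Conclusion and Limitations

Once the dimension is polylogarithmic in $1/\gamma$, the analytic-center learner has the same worst-case mistake bound as the Perceptron, up to logarithmic factors.

The result has four limitations.

1. The logarithmic exponents are large and unoptimized. The theorem is asymptotic and says nothing about typical data.
2. The dependence on $d$ is tight in our normalization. For Euclidean targets we settle the exponent of $1/r$, but the factor in front remains between $d$ and $d^2$.
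3. We treat exact centers, start from a box, and keep all cuts. Methods that drop or reweight cuts are not covered.
4. The algorithm of Zhang et al. starts from a ball and adds activation constraints with each example. We do not analyze that variant, and their guarantees for other centers are unaffected.

## A Prior Work

The closest work is Goffin, Luo and Ye (1996), whose potential $\Phi_t$ we use in both directions, and Zhang et al. (2025), whose lifting suggested the layers.

**Analytic-Center Methods.** The center is due to Sonnevend (1986). Nesterov (1995) proved inverse-quadratic bounds for related methods, and Goffin and Vial (2002) survey extensions to deep and multiple cuts. Logarithmic dependence on the accuracy is known for methods that discard cuts: Atkinson and Vaidya (1995) use analytic centers, and Vaidya (1996) uses the volumetric center. Recent applications still quote inverse-quadratic guarantees (Badenbroek and de Klerk, 2020; Chen et al., 2020).

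**Version-Space Learning.** Maass and Turán (1994) derived mistake bounds from cutting-plane methods. Trafalis and Malyscheff (2002) proposed the analytic center as a classifier. Louche and Ralaivola (2015) developed cutting-plane active learning for linear models, and Zhang et al. extended it to ReLU networks. Linearizing a network by multiplying weights along paths also appears in Maass (1997).

**Redundant Constraints.** Deza, Nematollahi and Terlaky (2008) use many redundant constraints to distort the central path of a linear program. There the constraints are part of the input. Here each one must pass through the learner's current center, and their number is the quantity being bounded.

## B A Key Lemma on Analytic Centers

**Lemma B.1.** *Let $\nu=2d+t$. Suppose that $\ell_{t+1}$ is central and that $V_{t+1}$ has nonempty interior.*

*(a) Each of the $\nu$ old constraints changes by a factor of at most $3$ between $\theta_t$ and $\theta_{t+1}$.*

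*(b) If $\ell_{t+1}(\theta^\circ)\ge\kappa>0$ for some $\theta^\circ\in V_t$, then the gain is at least $\log\frac{\kappa}{e(\nu+1)}$.*

*Proof.* Write the old constraints as $\lambda_1,\dots,\lambda_\nu$. Since $\nabla\Psi_t(\theta_t)=0$, we have $\sum_i\lambda_i(\theta)/\lambda_i(\theta_t)=\nu$ for every $\theta$.

Put $\rho_i=\lambda_i(\theta_{t+1})/\lambda_i(\theta_t)$. The identity at time $t$, evaluated at $\theta_{t+1}$, gives $\sum_i\rho_i=\nu$. The identity at time $t+1$, evaluated at $\theta_t$, gives $\sum_i1/\rho_i=\nu+1$. Hence $\sum_i(\rho_i+1/\rho_i-2)=1$. Every term is nonnegative, which proves (a).

For (b), evaluate $\Psi_{t+1}$ at $(1-\eta)\theta_t+\eta\theta^\circ$ with $\eta=1/(\nu+1)$. The old constraints lose at most $-\nu\log(1-\eta)\le1$ in total, and the new one has value at least $\eta\kappa$. ∎

## C Deferred Proofs in Section 5

### C.1 Proof of Proposition 5.1

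**Part 1.** The absolute values of the coefficients of $\varepsilon v$, $S$ and $Q$ sum to at most

$$\varepsilon+800L^6/B+4/B^3\le1/200 .$$

We argue by induction over the cuts. A coordinate whose coefficient is nonnegative in every cut so far is at least $1/2$ at the center, by the first-order condition. This gives $z\ge1/2$ throughout the phase, and $x\ge1/2$ at its start. Each later center of the phase follows a center with $x>1/8$, so it has $x\ge1/24$ by Lemma B.1(a).

The bounds on $c=(x+S-Q-\varepsilon v)/z$ follow, and they imply the bounds on $\ell$. For the final cut, $c\le2(1/8+1/200)\le1/2$.

**Part 2.** To *shrink by* $\lambda\in(0,1]$ is to multiply $x_1,\dots,x_k$ and the pairs of earlier phases by $\lambda$, leaving the other coordinates fixed. A cut of an earlier phase is $\varepsilon v$ plus a linear function of the shrunk coordinates. Shrinking therefore multiplies each of the $n$ constraints present at the start of the phase by at least $\lambda$. It also adds $(1-\lambda)x$ to each cut of the current phase.

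At a center, shrinking cannot increase the barrier. Letting $\lambda\uparrow1$ gives $xF\le n$, so $F\le24n$. Each cut contributes at least $1/4$ to $F$. Thus at most $96n$ cuts precede any cut of the phase.

**Part 3.** Let $\theta^\circ$ have $v=z=1$ and all other coordinates zero. At $\theta^\circ$, cuts of earlier phases equal $\varepsilon$, and cuts of this phase equal $c+\varepsilon\ge1/30$. Apply Lemma B.1(b) with $\nu+1\le98n$. Finally, $10^4n\le10^4N\le\varepsilon^{-2}$. ∎

### C.2 Proof of Proposition 5.2

Fix a full phase. We begin with a comparison between its cuts. Suppose that $\ell$ precedes $\ell'$ and that $|Q-Q'|\le\Delta$ on the box. At the center where $\ell'$ is made,

$$0<\ell-\ell'=(c-c')z+Q-Q' .$$

Since $z\ge1/2$ there, $c'<c+2\Delta$. Therefore

$$\ell'\le\ell+3\Delta\quad\text{on the box.} \tag{2}$$

For a block $\beta$ of level $j$, let $F_\beta$ be the sum of $1/\ell$ over the cuts of $\beta$ made so far. Call $\beta$ *light* if

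$$F_\beta\le L^7B^j/A_j$$

at every center where one of its cuts is made.

The first lemma shows that closing a light block leaves its other cuts slack.

**Lemma C.1 (Closing).** *Let $\beta$ be a completed light block of level $j\ge1$, with last cut $\ell^{\rm end}$. Let $\ell$ be a cut belonging to a sub-block of $\beta$. If $j=m$, then $\ell$ may also be any cut of the phase made before $\beta$. On the part of the box where $z\ge1/2$,*

$$\ell\ge\ell^{\rm end}+A_j/L^{10}.$$

*Proof.* The $h=B^j/L^2$ closing cuts of $\beta$ share the same $Q$, so their coefficients satisfy $c_1>\dots>c_h$. At the center where the last one is made, the other $h-1$ have values in $(0,c_1-c_h]$. Lightness gives

$$\frac{h-1}{c_1-c_h}\le\frac{L^7B^j}{A_j},\qquad\text{so}\qquad c_1-c_h\ge\frac{A_j}{2L^9}.$$

Where $z\ge1/2$, the first closing cut therefore exceeds $\ell^{\rm end}$ by at least $A_j/(4L^9)$.

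The form $Q$ of $\ell$ differs from that of the closing cuts by at most $\sum_{i<j}A_i\le2A_j/b$. By (2),

$$\ell\ge\ell^{\rm end}+\frac{A_j}{4L^9}-\frac{6A_j}{b}\ge\ell^{\rm end}+\frac{A_j}{L^{10}}. \qquad ∎$$

Now let $\beta$ be block number $i$ of a level $j<m$. Its pair was used before by the level-$j$ blocks $\beta_r$ numbered $i-rD$, for $1\le r\le\lfloor i/D\rfloor$. Their signs alternate with $r$. Define

$$G=\sum_r(-1)^r\sum_{\ell\in\beta_r}\frac1\ell .$$

Let $\Omega_\beta$ be the version space at the start of $\beta$, intersected with $\{z\ge1/2\}$. The second lemma shows that the earlier uses nearly cancel.

**Lemma C.2 (Cancellation).** *Suppose that all blocks completed before $\beta$ starts are light. Put $\sigma=A_jB/L^{10}$. Everywhere on $\Omega_\beta$, each cut of $\beta_r$ is at least $\sigma\sqrt r$, and $A_j|G|\le B^j$.*

*Proof.* Let $J$ be the largest integer with $B^{J-j}\le rD$. Then $J\ge j+3$ and $A_J\ge A_j\sqrt{rD/B}=A_jB\sqrt r$. There are two cases.

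- If $J\le m$, then $\beta_r$ and $\beta$ lie in different blocks of level $J$. The one containing $\beta_r$ is complete, and its last cut is nonnegative on $\Omega_\beta$. By Lemma C.1, the cuts of $\beta_r$ are at least $A_J/L^{10}$.
- If $J>m$, then at least $B^{J-m}$ blocks of level $m$ have been completed, counting from the one that contains $\beta_r$. Applying Lemma C.1 to each in turn gives the lower bound $B^{J-m}A_m/L^{10}\ge A_J/L^{10}$.

This proves the first claim.

For the second claim, fix a point of $\Omega_\beta$ and a position within a level-$j$ block. Let $s_r$ be the value of the cut at that position in $\beta_r$.

For $r<\lfloor i/D\rfloor$, let $e_r$ be the largest $e$ such that $B^e$ divides $\lfloor i/D\rfloor-r$. At every existing level above $j+3+e_r$, the blocks $\beta_r$ and $\beta_{r+1}$ lie in the same block. The forms $Q$ of the two cuts therefore differ by at most $4A_jb^{3+e_r}$. Since $\beta_{r+1}$ is the earlier block, (2) gives $s_r\le s_{r+1}+12A_jb^{3+e_r}$. Hence

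$$\Big(\frac1{s_{r+1}}-\frac1{s_r}\Big)_+\le\min\Big\{\frac1\sigma,\ \frac{12A_jb^{3+e_r}}{\sigma^2r}\Big\}.$$

The phase has at most $4^L$ cuts. So $e_r$ takes at most $L$ values, and every harmonic sum below is at most $2L$.

The indices with $e_r=e$ are spaced at least $B^e$ apart. For the first of them, use the bound $1/\sigma$. The $q$-th one after it has $r\ge qB^e$, so the remaining ones contribute at most $24LA_jb^{3-e}/\sigma^2$ in total. Summing over $e$,

$$\sum_r\Big(\frac1{s_{r+1}}-\frac1{s_r}\Big)_+\le\frac L\sigma+\frac{48LA_jb^3}{\sigma^2}=\frac1{A_j}\Big(\frac{L^{11}}B+\frac{48}L\Big).$$

For any finite nonnegative sequence $g_1,g_2,\dots$, pairing consecutive terms gives

$$\Big|\sum_r(-1)^rg_r\Big|\le g_1+2\sum_r(g_{r+1}-g_r)_+ .$$

With $g_r=1/s_r$, the right side is at most $1/(2A_j)$. There are at most $2B^j$ positions, so $|G|\le B^j/A_j$. ∎

For a block $\beta$ of level below $m$, let $u_\beta$ be the member of its pair that has positive coefficient in its form.

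**Lemma C.3 (Loads).** *Every block is light. If $\beta$ has level $j<m$, then $u_\beta\le1/2$ at every center where a cut of $\beta$ is made.*

*Proof.* For level $m$, Proposition 5.1 gives $F_\beta\le F\le24n=24B^m/A_m$.

For the other levels, use induction on the time at which $\beta$ starts. Lemma C.2 then applies to $\beta$. Write $u=u_\beta$. Let $\Psi^\circ$ be the barrier at the start of $\beta$, and let $\Phi^\circ$ be its maximum.

Let $\theta$ be a center where a cut of $\beta$ is made. At most $2B^j$ cuts of $\beta$ have been added. Each has gain at least $-2L$ and value at most $4$. Therefore

$$\Psi^\circ(\theta)\ge\Phi^\circ-6LB^j. \tag{3}$$

Suppose that $u>1/2$ at $\theta$. Lower $u$ to $1/4$, keeping the other coordinates fixed. Among the cuts in $\Psi^\circ$, only those of the blocks $\beta_r$ can decrease. They are at least $\sigma$ on the closed set $\Omega_\beta$, so by continuity the whole segment stays in $\Omega_\beta$, with all constraints positive.

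Each of the $n_0$ initial cuts has value at most $4$, and every cut of the phase contains $-\varphi_ju$ through $S$. Along the segment, therefore,

$$\frac{\partial\Psi^\circ}{\partial u}\le\frac1u-\frac{\varphi_jn_0}4+A_j|G|\le4-50LB^j+B^j\le-40LB^j .$$

So $\Psi^\circ$ increases by at least $10LB^j$. By (3) it then exceeds its maximum, a contradiction. Hence $u\le1/2$.

The first-order condition in $u$ for the current barrier at $\theta$ is

$$0=\Big(\frac1u-\frac1{1-u}\Big)-\varphi_jF+A_jG+A_jF_\beta .$$

The bracket is nonnegative. Using $F\le24n$,

$$A_jF_\beta\le24n\varphi_j+B^j\le(4800L^6+1)B^j\le L^7B^j. \qquad ∎$$

**Completing the proof.** Let $\beta$ be a block of level $0$, and let $\theta$ be the center at which its cut is made. There $x>1/8$ and $u_\beta\le1/2$.

For $0\le s\le L^{-8}$, raise $u_\beta$ by $s$ and shrink by $\lambda=1-\varphi_0s/x$, as in Appendix C.1. This leaves $x+S$, $z$ and $v$ unchanged. Among the existing cuts of the phase, only those of the blocks $\beta_r$ change. As in Lemma C.3, the path stays in $\Omega_\beta$.

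The old barrier loses at most the sum of three terms:

- $n\log(1/\lambda)\le16n\varphi_0s\le3200L^6s$, from shrinking;
- $3s$, from the box constraints on $u_\beta$;
- $s$, from the blocks $\beta_r$, by Lemma C.2.

At $s=L^{-8}$ the total loss is at most $1$, and the new cut has value $A_0L^{-8}$. Since $B^{m+4}>n$ and $n<N$,

$$A_0=\frac{b^m}n\ge\frac1{b^4\sqrt n}\ge\varepsilon L^{12}.$$

The gain is thus at least $\log(\varepsilon L^4)-1\ge\log(L\varepsilon)$. ∎

### C.3 Proof of Proposition 5.3

If the algorithm stops because $n\ge N$, it has made at least $N-2d_0\ge N/2$ cuts. Otherwise it runs all $K$ phases. Let $t_k$ be the number of cuts after phase $k$. Fix $k>L$ and write $t=t_k$. We bound $\Phi_t-\Phi_0$ from both sides.

**From below.** Cuts of plain phases have gain at least $\log(\varepsilon^{1/2}/10^4)\ge\log(L\varepsilon)$. Level-$0$ cuts have gain at least $\log(L\varepsilon)$ by Proposition 5.2. The remaining cuts are of two kinds.

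- The closing cuts of a level-$j$ block follow $L^2$ times as many level-$0$ cuts of that block. There are at most $L$ levels, so there are at most $t/L$ closing cuts.
- A full phase has $n\ge\varepsilon^{-1/2}\ge4d_0$, and hence $n\le2t$. It has at most $n_0+1\le4t/L^5$ initial and final cuts. Over at most $K$ phases, these number at most $t/L$.

Each remaining cut has gain at least $-2L$. Since $\log(L\varepsilon)<0$,

$$\Phi_t-\Phi_0\ge t\log(L\varepsilon)-4t. \tag{4}$$

**From above.** The final cuts force $x_i\le x_{i+1}/2+\varepsilon$ on $V_t$ for all $i\le k$. Consider a phase $k'\le k-L$. Its variable $z=x_{k'+1}$ is at most $2\varepsilon+2^{-L}=3\varepsilon$ on $V_t$.

We claim that $\sum(Q-S)\le0$ on the box, where the sum runs over the cuts of phase $k'$. This is clear if the phase began no block. Otherwise it has at least $n_0$ cuts, so a level-$j$ coordinate has coefficient at least $n_0\varphi_j=200LB^j$ in $\sum S$. Its coefficient in $\sum Q$ is at most $2B^jA_j\le2B^j$, because the blocks that use it alternate in sign and, except possibly the last, have equal length. This proves the claim.

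The average value at $\theta_t$ of the cuts of phase $k'$ is therefore at most $3\cdot3\varepsilon+\varepsilon=10\varepsilon$. All other cuts are at most $4$, and the box terms of the barrier are at most $\Phi_0$. By concavity of the logarithm,

$$\Phi_t-\Phi_0\le t_{k-L}\log(10\varepsilon)+(t-t_{k-L})\log4. \tag{5}$$

**Conclusion.** Combining (4) and (5),

$$(t-t_{k-L})\log\frac4{10\varepsilon}\ge t\Big(\log\frac L{10}-4\Big)\ge t .$$

The logarithm on the left is at most $L$. Thus $t_{k-L}\le(1-1/L)t_k$, which gives $t_k\ge e^{1/L}t_{k-L}$. Since $t_L\ge1$ and $K=3L^3$, we obtain $t_K\ge e^{3L-1}\ge N$. ∎

## D Deferred Proofs in Section 6

### D.1 Proof of Theorem 6.1

Suppose there are $T$ mistakes. Rescaling cuts does not move the centers, so write $\ell_t=\langle a_t,\cdot\rangle$ with $\|a_t\|_1=1$. On the box,

$$\ell_t(\theta)\le\langle a_t,\theta-\theta_{t-1}\rangle\le1 .$$

Let $H=-\nabla^2\Psi_{t-1}(\theta_{t-1})$. Then $H\succeq W_{t-1}:=8I+\sum_{s<t}a_sa_s^\top$. Put $g_t=a_t^\top W_{t-1}^{-1}a_t\le1/8$.

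For $\theta$ in the interior of $V_t$, let $\rho=\|\theta-\theta_{t-1}\|_H$. Then $\ell_t(\theta)\le\rho\sqrt{g_t}$. Self-concordance (Nesterov, 2004, Theorem 4.1.7) gives

$$\Psi_{t-1}(\theta)\le\Phi_{t-1}-\rho+\log(1+\rho).$$

Since $\rho(1+\rho)\le e^\rho$, the gain of cut $t$ is at most $\frac12\log g_t$.

Next, $8^d\prod_t(1+g_t)=\det W_T\le(8+T/d)^d$. Hence $\sum_tg_t\le2d\log(1+T/(8d))$, and by concavity

$$\Phi_T-\Phi_0\le\frac T2\log\Big(\frac{2d}T\log\Big(1+\frac T{8d}\Big)\Big).$$

Evaluating $\Psi_T$ at $(1-\gamma)\theta^*+(\gamma/2)\mathbf 1$ gives

$$\Phi_T-\Phi_0\ge T\log(\gamma/2)+d\log\gamma .$$

So either $T\le d\log(1/\gamma)$, or $T/d\le8e^2\gamma^{-2}\log(1+T/(8d))$. Both imply the bound. ∎

### D.2 Proof of Theorem 6.2

Choose $L$ so that $10\gamma\le\varepsilon<20\gamma$. Then $L\le\log_2(1/\gamma)$.

Run Algorithm 2 on $\lfloor d/L^{137}\rfloor$ disjoint groups of $d_0$ coordinates, one group after another. The barrier is a sum over the groups and the unused coordinates, so the runs do not affect one another.

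Let $\theta^*$ have $v=1$ in each group and all other coordinates zero. Every cut has $\ell(\theta^*)=\varepsilon$ and $\|\ell\|_1\le5$, so the margin is at least $2\gamma$. By Proposition 5.3, the number of cuts is at least

$$\frac d{2L^{137}}\cdot\frac{\varepsilon^{-2}}{2L^{200}}\ge\frac d{\gamma^2L^{338}}. \qquad ∎$$

### D.3 Proofs of Corollaries 6.3 and 6.4

**Corollary 6.3.** Let $a_1,\dots,a_T$ be the normals from Theorem 6.2. By the implicit function theorem, each center depends continuously on the preceding normals. We perturb the normals twice, each time in order of $t$, recomputing the centers as we go.

First, project $a_t$ onto the orthogonal complement of the new center $\theta_{t-1}$. Move it within that complement by an arbitrarily small amount, so that $\langle a_t,\theta_s\rangle\ne0$ for all $s<t-1$. This is possible because $\theta_s$ and $\theta_{t-1}$ are not parallel: $a_{s+1}$ vanishes on the first and is positive on the second. By continuity, we can keep the margin at least $3\gamma/2$.

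Second, add to $a_t$ the multiple of the new center $\theta_{t-1}$ that makes $\langle a_t,\theta_{t-1}\rangle=-\eta$. As $\eta\downarrow0$, all normals and centers converge to those of the first step.

For small $\eta$, the margin is therefore at least $\gamma$. Moreover, at $\theta_{t-1}$ the example $a_t$ is strictly misclassified, and its prediction is strictly smaller in absolute value than that of every later example. The minimal-margin rule thus queries $a_1,\dots,a_T$ in order and errs on each. The labels may be chosen arbitrarily by setting $\xi_t=y_ta_t$. ∎

**Corollary 6.4.** Apply Theorem 6.2 with $\gamma=2r$. Let the target be the set of points of the box within sup-norm distance $\gamma$ of $\theta^*$. It contains a Euclidean ball of radius $r$.

Every cut is strictly positive on the target and vanishes at the current center. So each of these centers lies outside the target, and each cut is a valid answer of a separation oracle. Taking $d=\lceil\log_2^{137}(1/r)\rceil$ gives the last claim. ∎
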